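# Uniformly consistent proportion estimation for composite hypotheses: the case of unknown noise with half-plane analytic tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the proportion of false one-sided or bounded nulls on the locations of $m$ independent observations. The noise distributions are unknown and may all differ. We assume that false nulls lie at least a known distance $u$ from the null set, and that the noise tails extend holomorphically to a half-plane under a common bound. Laplace, logistic, hyperbolic secant and Cauchy noise with bounded scales qualify. One explicit estimator, which uses no information about the noise, is uniformly consistent if $u\ln\ln m\to\infty$. This condition is necessary once unequal Laplace noise is allowed. For fixed $u$ and classes with tail bound of order $e^{-x/\sigma}$ that contain the Laplace laws of scale at most $\sigma$, the minimax error is $(\ln m)^{-u/(\pi\sigma)+o(1)}$, and the threshold for consistency in ratio is the proportion $(\ln m)^{-2u/(\pi\sigma)+o(1)}$. For a symmetric noise shape with a regular Mellin transform and unequal scales of bounded logarithmic average, uniform consistency is possible exactly when that transform decays at exponential rate at least $\pi/2$. For fixed $u$ and known bounds on the noise, we also allow a common Gaussian component of unknown variance and obtain asymptotic false discovery control for a one-sided null.

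## 1 Introduction

Let $z_i=\mu_i+\varepsilon_i$, $1\le i\le m$, where the $\mu_i$ are constants and the $\varepsilon_i$ are independent with distributions $F_i$. We test $H_{i0}:\mu_i\in\Theta_0$, where $\Theta_0$ is the "one-sided null" $(-\infty,b]$ or the "bounded null" $[a,b]$ with $a<b$. The target is the alternative proportion
$$\pi_{1,m}=m^{-1}\,|\{i:\mu_i\notin\Theta_0\}|.$$

Building on Jin (2008) and Chen (2019), Chen (2025) estimates $\pi_{1,m}$ by solving a Lebesgue–Stieltjes integral equation. His consistency results require the $\mu_i$ that are not boundary points of $\Theta_0$ to be separated from those points. They also require all $F_i$ to equal one known distribution, because the solutions divide by its characteristic function.

We ask whether the noise must be known at all, and we keep only the separation. For $u>0$ and a class $\mathcal G$ of distributions, let $\mathcal P_m(u,\mathcal G)$ be the set of configurations $(\mu_i,F_i)_{i\le m}$ such that, for every $i$,
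$$F_i\in\mathcal G,\qquad\text{and}\qquad \mu_i\in\Theta_0\ \text{ or }\ \operatorname{dist}(\mu_i,\Theta_0)\ge u .$$
There are no replicates and no bounds on the $\mu_i$, and $F_i$ may depend on $\mu_i$. The minimax risk is
$$\mathcal R_m(u,\mathcal G)=\inf_{\hat\pi}\ \sup_{\mathcal P_m(u,\mathcal G)}\mathbb E|\hat\pi-\pi_{1,m}|.$$

### 1.1 The strategy via analytic continuation from the gap

Write $F_\mu$ for the distribution function (CDF) of $\mu+\varepsilon$ when $\varepsilon\sim F$. In the terminology of Chen (2025), we seek a "matching function" $K$ with $\int K\,dF_\mu\approx1_{\Theta_0}(\mu)$, and then set
$$\hat\varphi_m=m^{-1}\sum_{i=1}^m\{1-K(z_i)\}.\tag{1}$$
The new requirement is that one $K$ serve every $F\in\mathcal G$.

Take a one-sided null and move the gap to $(-d,d)$, where $d=u/2$. Inside the gap, $F_\mu$ is one minus a right tail if the null is true, and a left tail if it is false. Suppose that the tails extend to a half-plane with moderate growth. Their smooth averages over long vertical segments then tend to zero. So *the average of $F_\mu$ along the imaginary axis is $1_{\Theta_0}(\mu)$, whatever $F$ is*. Interpolation recovers this average from about $\ln m$ values of the CDF in the gap, up to a height of order $u\ln\ln m$.

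### 1.2 Main contributions and summary of results

The noise classes below are the half-plane classes of Definition 1.

- **Construction I** depends only on $m$, $u$ and $\Theta_0$. It is uniformly consistent on every half-plane class if $u\ln\ln m\to\infty$. No estimator is uniformly consistent otherwise, if the class contains all Laplace laws of small scale (Theorem 1).
- **Construction II** gives the exact minimax exponent, and the exact sparsity exponent for consistency in ratio. Here $u$ is fixed, and the class has an exponential tail bound and contains the corresponding Laplace laws (Theorem 2).
- For a one-sided null and a full class with an exponential or polynomial tail bound, the gap threshold and the rate are unchanged when the $F_i$ are known to be equal. For polynomial bounds, Construction I attains the minimax order without knowing the tail index (Theorem 3).
- Among symmetric shapes with a regular Mellin transform, we determine exactly which ones tolerate unknown unequal scales of bounded logarithmic average. Exponential power and stable noise of index $p$ do so if and only if $p\le1$ (Theorem 4).
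- For fixed $u$ and a known class, the proportion and the normalized numbers of false discoveries remain estimable after adding Gaussian noise with a common, unknown, bounded variance (Theorem 5). This covers all five families of Chen (2025) with one estimator.

Among works on proportions, Brennan et al. (2020) give lower confidence bounds for composite nulls with known noise. Jin and Cai (2007) and Roquain and Verzelen (2022) study a simple Gaussian null with unknown parameters.

Deconvolution with unknown noise is possible for symmetric noise and a signal with no symmetric component (Delaigle and Hall, 2016), and for multivariate signals with dependent coordinates (Gassiat et al., 2022). Schwarz and Van Bellegem (2010) use a hole in the support of the signal to identify a Gaussian variance, which is a precursor of Theorem 5. Tai and Aragam (2023) study mixture components with separated locations and known Gaussian noise.

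The mixing measure of a location-scale mixture is often not identified; see Le et al. (2026), and Nguyen and Nguyen (2026) for conditions that restore identifiability in the Gaussian case. Our results do not need it to be identified.

### 1.3 Notations and conventions

We write $\iota=\sqrt{-1}$, and $\Re$ and $\Im$ for real and imaginary parts. The letters $C,c$ denote positive constants that may change between occurrences. For a signed measure, $\|\nu\|$ is its total variation and $\nu^\pm$ are its positive and negative parts. The point mass at $x$ is $\mathsf D_x$. The set of centered Laplace laws with scale in $(0,\sigma]$ is $\mathcal L_\sigma$. "Uniformly consistent" means that the worst-case value of $\mathbb E|\hat\pi-\pi_{1,m}|$ tends to zero. Consistency in ratio, the criterion of Chen (2025), is always named as such.

### 1.4 Organization of article

Section 2 introduces the noise classes and matching functions. Section 3 states the main results, Section 4 gives the extension, and Section 5 is a discussion. The proofs are in the appendices.

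## 2 Preliminaries

### 2.1 Half-plane classes

**Definition 1.** Let $T:[0,\infty)\to(0,\infty)$ be non-increasing with limit $0$, and let $r\ge0$ be an integer. The "half-plane class" $\mathcal A(T,r)$ consists of the laws whose tails $S^+(x)=\Pr(\varepsilon>x)$ and $S^-(x)=\Pr(\varepsilon<-x)$, $x>0$, extend holomorphically to $\Re w>0$ with
$$|S^\pm(w)|\le T(\Re w)\,(|w|/\Re w)^r.\tag{2}$$

No symmetry or moment is required. The class is convex, contains $\mathsf D_0$, and is preserved when scales are reduced. Any finite union of such classes lies in another one.

**Example 1.** If $S^\pm$ are mixtures of decaying exponentials, then $|S^\pm(w)|\le S^\pm(\Re w)$. In particular, $\mathcal L_\sigma\subseteq\mathcal A(e^{-x/\sigma},0)$.

**Example 2.** The logistic tail $(1+e^{w/\sigma})^{-1}$ and the hyperbolic secant tail $(2/\pi)\arctan e^{-w/\sigma}$ are power series in $e^{-w/\sigma}$ with coefficients in $[-1,1]$. Their moduli are thus at most $(e^{\Re w/\sigma}-1)^{-1}$. Both are bounded for $|w|\le\sigma$. Hence (2) holds with $T(x)=Ce^{-x/\sigma}$ and $r=1$.

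**Example 3.** For Student's law with $\nu$ degrees of freedom, use $|\nu+w^2|\ge(\nu+|w|^2)\Re w/|w|$ and integrate the density along the ray from $w$ to infinity. This gives (2) with $T(x)=C(1+x)^{-\nu}$ and $r=\lceil(\nu+1)/2\rceil$. The Cauchy law is the case $\nu=1$.

### 2.2 Discriminant and matching functions

Consider the one-sided null with gap $(-d,d)$. If $|\mu|\ge d$ and $F\in\mathcal A(T,r)$, then $F_\mu$ extends from the gap to the strip $|\Re w|<d$. Let $k$ be an integrable complex function supported in $[-t,t]$ with $\int k=1$. The "discriminant function" $\psi(\mu,F)=\Re\int k(y)F_\mu(\iota y)\,dy$ satisfies
$$\psi(\mu,F)-1_{\Theta_0}(\mu)=\begin{cases}-\Re\int k(y)S^+(|\mu|+\iota y)\,dy,&\mu\le-d,\\[2pt] \phantom{-}\Re\int k(y)S^-(\mu-\iota y)\,dy,&\mu\ge d.\end{cases}\tag{3}$$

Fix $0<h<d$ and put $n=\lceil(\ln m)/8\rceil$. For $0\le j\le n$, let
$$\xi_j=\frac jn-\frac12,\qquad B_j(\zeta)=\frac{\zeta-\xi_j}{1-\xi_j\zeta},\qquad \ell_j(\zeta)=\bigl(1-|B_j(\zeta)|^2\bigr)\prod_{l\ne j}\frac{B_l(\zeta)}{B_l(\xi_j)}.$$
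The matching function is
$$K(x)=\sum_{j=0}^nc_j1\{x\le x_j\},\qquad x_j=\frac{4h}{\pi}\arctan\xi_j,\tag{4}$$
where
$$c_j=\sqrt{1+\xi_j^2}\ \Re\int k(y)\cosh\Bigl(\frac{\pi y}{4h}\Bigr)\,\ell_j\Bigl(\iota\tanh\frac{\pi y}{4h}\Bigr)dy .$$

**Lemma 1.** On $\mathcal P_m(u,\mathcal A(T,r))$, the estimator given by (1) and (4) satisfies
$$\mathbb E|\hat\varphi_m-\pi_{1,m}|\le\frac1m\sum_{i=1}^m|\psi(\mu_i,F_i)-1_{\Theta_0}(\mu_i)|+C\|k\|_1e^{\pi t/(4h)}\Bigl\{\exp\bigl(-0.3\,ne^{-\pi t/(2h)}\bigr)+m^{-1/4}\Bigr\},$$
where $C$ depends only on $T(0)$, $r$ and $h/d$.

For the bounded null, we add two one-sided estimators. The first uses the $z_i$ and the null $(-\infty,b]$, and the second uses the $-z_i$ and the null $(-\infty,-a]$. Their targets sum to $\pi_{1,m}$, so upper bounds need only be proved for the one-sided null.

## 3 Constructions for half-plane classes

Unless stated otherwise, the results hold for both types of null.

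### 3.1 The case of general tails

Fix a $C^\infty$ probability density $\omega$ on $\mathbb R$ supported in $[-1,1]$. **Construction I** uses
$$h=u/4,\qquad t=t_m=\frac{u\ln\ln m}{4\pi},\qquad k(y)=t^{-1}\omega(y/t).$$

**Theorem 1.** For $m\ge16$, $u>0$ and every integer $N\ge0$, Construction I satisfies
$$\sup_{\mathcal P_m(u,\mathcal A(T,r))}\mathbb E|\hat\varphi_m-\pi_{1,m}|\le C\int_0^1s^NT(t_ms)\,ds+Ce^{-\sqrt{\ln m}/30},\tag{5}$$
where $C$ depends only on $N$, $r$, $T(0)$ and $\omega$. If $\mathcal L_\sigma\subseteq\mathcal G\subseteq\mathcal A(T,r)$ for some $\sigma>0$, then
$$\mathcal R_m(u_m,\mathcal G)\to0\quad\Longleftrightarrow\quad u_m\ln\ln m\to\infty .$$

### 3.2 The case of exponential tails

**Construction II** takes $h$ close to $d$ and uses the kernel of Lemma 2 in Appendix A. That kernel can trade bias at true nulls against bias at false nulls.

**Theorem 2.** Fix $u,\sigma,M>0$, and suppose that $\mathcal L_\sigma\subseteq\mathcal G\subseteq\mathcal A(Me^{-x/\sigma},r)$. Put $\beta_*=u/(\pi\sigma)$.

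1. $\mathcal R_m(u,\mathcal G)=(\ln m)^{-\beta_*+o(1)}$.
2. Let $\mathcal U_m$ be the subset of $\mathcal P_m(u,\mathcal G)$ on which $\pi_{1,m}\ge(\ln m)^{-\beta}$. If $0<\beta<2\beta_*$, then Construction II can be tuned so that
$$\sup_{\mathcal U_m}\mathbb E|\hat\varphi_m/\pi_{1,m}-1|\to0.$$
If $\beta>2\beta_*$, then for some $c>0$,
$$\liminf_{m\to\infty}\ \inf_{\hat\pi}\ \sup_{\mathcal U_m}\Pr\bigl(|\hat\pi/\pi_{1,m}-1|\ge c\bigr)\ge1/2 .$$

Counting the observations beyond the middle of the gap has worst-case bias of order $e^{-u/(2\sigma)}$. By part 1, the best use of $m$ observations amounts to widening the gap by the factor $(2/\pi)\ln\ln m$. Knowing that the shape is Laplace does not improve either exponent.

### 3.3 The case of one unknown location-shift family

Let $\mathcal R_m^=$ be the minimax risk under the extra restriction $F_1=\dots=F_m$.

**Theorem 3.** Let the null be one-sided, let $\mathcal G=\mathcal A(T,r)$, and let $(u_m)$ be bounded.

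1. If $T(x)=Me^{-x/\sigma}$, then $\mathcal R^=_m(u_m,\mathcal G)\to0$ if and only if $u_m\ln\ln m\to\infty$. For fixed $u$, $\mathcal R^=_m(u,\mathcal G)=(\ln m)^{-u/(\pi\sigma)+o(1)}$.
2. If $T(x)=M(1+x)^{-\nu}$ with $\nu>0$, then both $\mathcal R^=_m(u_m,\mathcal G)$ and $\mathcal R_m(u_m,\mathcal G)$ are of exact order $(1+u_m\ln\ln m)^{-\nu}$. Construction I attains this order.

### 3.4 Which noise shapes tolerate unknown scales

Let $\varepsilon$ have an even density, and let $\chi(s)=\mathbb E|\varepsilon|^s$ be its Mellin transform. Fix $u,\rho>0$. Consider all configurations with gap $u$ in which $F_i$ is the law of $\sigma_i\varepsilon$, where the unknown scales $\sigma_i>0$ satisfy
$$m^{-1}\sum_{i=1}^m\ln(1+\sigma_i)\le\rho.\tag{6}$$

**Theorem 4.**

1. If $|\chi(\iota y)|\le C(1+|y|)^re^{-\pi|y|/2}$ for some integer $r\ge0$ and all real $y$, then Construction I is uniformly consistent on these configurations.
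2. Suppose that $\chi$ is finite on a strip $|\Re s|\le c_0$, $c_0>0$, and that $|\chi(s)|\ge ce^{-\vartheta|\Im s|}$ there for some $\vartheta<\pi/2$. Then no estimator is uniformly consistent on these configurations, even one that knows the law of $\varepsilon$.

Call $\chi$ "regular of rate $\vartheta$" if, on such a strip, $|\chi(s)|e^{\vartheta|\Im s|}$ lies between positive multiples of two powers of $1+|\Im s|$. For regular $\chi$, Theorem 4 says that **uniform consistency is possible if and only if $\vartheta\ge\pi/2$**. When it is possible, the shape need not be known.

For the density proportional to $e^{-|x|^p}$ and for the symmetric $p$-stable law, respectively,
$$\chi(s)=\frac{\Gamma((1+s)/p)}{\Gamma(1/p)}\qquad\text{and}\qquad\chi(s)=\frac{2^s\,\Gamma((1+s)/2)\,\Gamma(1-s/p)}{\sqrt\pi\,\Gamma(1-s/2)}.$$
By Stirling's formula, both are regular of rate $\pi/(2p)$. The condition is therefore $p\le1$. Laplace and Cauchy noise lie on the boundary, and Gaussian noise lies beyond it.

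## 4 Extension to a Gaussian component and to false discoveries

Gaussian noise can be admitted if its variance is common to all observations. Let
$$z_i=\mu_i+\varepsilon_i+\varsigma Z_i,$$
where the $Z_i$ are independent standard Gaussian variables, independent of the $\varepsilon_i$, and $\varsigma\in[0,\bar\varsigma]$ is unknown. Put
$$H_m(x)=m^{-1}|\{i:z_i>x\}|,\qquad V_m(x)=m^{-1}|\{i:z_i>x,\ \mu_i\in\Theta_0\}|.$$

**Theorem 5.** Fix $u,T,r,\bar\varsigma$. There are estimators $\hat\pi$ and $\hat V$, and positive numbers $\Delta_m\to0$, all depending on these quantities, such that
$$\mathbb E|\hat\pi-\pi_{1,m}|+\mathbb E\sup_x|\hat V(x)-V_m(x)|\le\Delta_m^2$$
for every configuration in $\mathcal P_m(u,\mathcal A(T,r))$ and every $\varsigma\le\bar\varsigma$.

For a one-sided null and a level $\alpha$, reject the largest set $\{i:z_i>x\}$ for which $\hat V(x)+\Delta_m\le\alpha H_m(x)$, and reject nothing if there is none. With probability at least $1-\Delta_m$, both of the following hold:

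- the false discovery proportion is at most $\alpha$;
- the rejections include every non-empty set $\{i:z_i>x\}$ whose false discovery proportion is at most $\alpha-2\Delta_m/H_m(x)$.

The procedure uses no null distribution. Up to an $o(1)$ change of level, it rejects as much as any oracle threshold that selects a non-vanishing fraction of the hypotheses.

## 5 Discussion

For half-plane classes, a gap in the locations can replace knowledge of the noise. The price is a slow rate, which Theorems 1–3 show to be unavoidable. We make no claim about accuracy for moderate $m$.

Lemma 1 uses independence only to bound the variance of the empirical CDF by $1/m$. If dependence raises this bound to $m^{-c}$, the choice $n=\lceil c(\ln m)/8\rceil$ preserves the upper bounds of Section 3, apart from the constant $30$ in (5).

Several questions remain open. The estimators need a lower bound on the gap. Theorem 2 does not cover $\beta=2\beta_*$. The least favorable laws in Theorem 3 need not be symmetric, so a common symmetric law may allow faster rates. Finally, Theorem 5 is proved by compactness and gives no explicit $\Delta_m$.

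## Appendix A. Some auxiliary results

### A.1 Proof of Lemma 1

We use the interpolation formula of Osipenko (1976). Let $G$ be bounded and holomorphic in the unit disc, and let $B=\prod_jB_j$. By the residue theorem,
$$G(\zeta)-\sum_j\ell_j(\zeta)G(\xi_j)=\frac1{2\pi\iota}\oint_{|\xi|=1}G(\xi)\frac{B(\zeta)}{B(\xi)}\frac{(1-|\zeta|^2)\,d\xi}{(\xi-\zeta)(1-\bar\zeta\xi)}.$$
On the circle, $|B|=1$ and the last factor gives the Poisson kernel. So the modulus is at most $\|G\|_\infty|B(\zeta)|$. For $\zeta=\iota\tanh(\pi y/(4h))$ with $|y|\le t$,
$$1-|B_j(\zeta)|^2=\frac{(1-\xi_j^2)(1-|\zeta|^2)}{1+\xi_j^2|\zeta|^2}\ge\frac35e^{-\pi t/(2h)}.$$
Hence $|B(\zeta)|\le\exp(-0.3\,ne^{-\pi t/(2h)})$.

The map $\zeta=\tan(\pi w/(4h))$ sends the strip $|\Re w|<h$ conformally onto the disc, and sends $x_j$ to $\xi_j$. On this strip,
$$|F_\mu(w)|\le1+T(0)\Bigl(1+\frac{|\Im w|}{d-h}\Bigr)^r,\qquad\Bigl|\cos\frac{\pi w}{4h}\Bigr|\ge\frac1{\sqrt2}\cosh\frac{\pi\Im w}{4h}.$$
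Thus $G(\zeta)=F_\mu(w)/\cos(\pi w/(4h))$ is bounded by $C$. Apply the formula at $w=\iota y$, multiply by $k(y)\cosh(\pi y/(4h))$, and integrate. This gives
$$\Bigl|\psi(\mu,F)-\int K\,dF_\mu\Bigr|\le C\|k\|_1e^{\pi t/(4h)}\exp\bigl(-0.3\,ne^{-\pi t/(2h)}\bigr).$$

Next, $|B_l(\xi_j)|\ge4|j-l|/(5n)$, so
$$\sum_j|\ell_j(\zeta)|\le(5n/4)^n\sum_j\frac1{j!(n-j)!}\le(5e/2)^n\le e^{2n}\le Cm^{1/4}.$$
The standard deviation of $\hat\varphi_m$ is therefore at most $m^{-1/2}\sum_j|c_j|\le C\|k\|_1e^{\pi t/(4h)}m^{-1/4}$. ∎

### A.2 A kernel with unequal biases

Let $\Omega$ be the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. For $t>0$ and $\theta\in[0,1]$, put $\gamma=2\theta t/\pi$ and define on $\Omega$
$$\Phi(\lambda)=t\bigl(\sqrt{1-\lambda^2}-1\bigr)-\gamma\arcsin\lambda .$$
The function $\Re\Phi/t$ does not depend on $t$, and it extends to a uniformly continuous function on $\mathbb C$. Since $|\Im\lambda|\le\Re\sqrt{1-\lambda^2}\le1+|\Im\lambda|$ and $|\Re\arcsin\lambda|\le\pi/2$,
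$$\bigl|\Re\Phi(\lambda)-t|\Im\lambda|\bigr|\le2t,\qquad\Re\Phi(\lambda)=-(1\pm\theta)t\ \text{ for }\pm\lambda\ge1.\tag{7}$$
Related extremal problems arise for filters with unequal ripples (Fuchs et al., 1980). Rounding a zero-counting function, as we do next, is a standard device (Koosis, 1992).

**Lemma 2.** Fix $\theta\in[0,1]$ and $\eta\in(0,1)$. For $t\ge1$ there is a continuous $k$, supported in $[-t-1,t+1]$, with $\int k=1$ and $\|k\|_1\le Ce^{4t}$. Its transform $\hat k(\lambda)=\int k(y)e^{-\iota\lambda y}dy$ satisfies, for each $j\ge0$,
$$|\hat k^{(j)}(\lambda)|\le C_j\lambda^{-2}e^{-(1\pm\theta-\eta)t}\qquad\text{for }\pm\lambda\ge1.$$
The constants do not depend on $t$.

*Proof.* The functions $N_\pm(x)=\pi^{-1}(t\sqrt{x^2-1}\pm\gamma\operatorname{arcosh}x)$ increase from $0$ on $[1,\infty)$. We have
$$\Phi(\lambda)=\lim_{R\to\infty}\sum_\pm\int_1^R\ln(1\mp\lambda/x)\,dN_\pm(x),$$
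because both sides vanish at $0$ and have derivative
$$-\int_1^\infty\frac{2x(t\lambda+\gamma)\,dx}{\pi\sqrt{x^2-1}\,(x^2-\lambda^2)}=-\frac{t\lambda+\gamma}{\sqrt{1-\lambda^2}}.$$

Define $a_j^\pm$ by $N_\pm(a_j^\pm)=j$ for $j\ge1$, and let
$$E(\lambda)=\lim_{R\to\infty}\prod_\pm\prod_{a_j^\pm\le R}(1\mp\lambda/a_j^\pm).$$
Write $\{N\}$ for the fractional part of $N$. Integration by parts gives, on $\Omega$,
$$\ln E(\lambda)=\Phi(\lambda)+\sum_\pm\int_1^\infty\{N_\pm(x)\}\,\partial_x\ln(1\mp\lambda/x)\,dx .$$
The same computation for the tails of the product shows that it converges locally uniformly in $\mathbb C$. So $E$ is entire.

As $x$ increases, $\ln|1\mp\lambda/x|$ changes direction at most once, from decreasing to increasing. It tends to $0$ and is never below $\ln(|\Im\lambda|/|\lambda|)$. Each integral thus has real part at most $\ln(|\lambda|/|\Im\lambda|)$.

Put $\hat k(\lambda)=E(\lambda)\{4\sin(\lambda/4)/\lambda\}^4$. Then $\hat k(0)=1$ and
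$$|\hat k(\lambda)|\le C(1+|\lambda|)^{-2}|\Im\lambda|^{-2}e^{\Re\Phi(\lambda)+|\Im\lambda|}.$$
Choose $\varrho\le1/2$ so that $\Re\Phi/t$ varies by at most $\eta/2$ over distance $\varrho$. The mean of $\ln|\Im\lambda|$ over any circle of radius $\varrho$ is at least $\ln(\varrho/2)$. Subharmonicity of $\ln|\hat k|$ therefore gives
$$|\hat k(\lambda)|\le C(1+|\lambda|)^{-2}e^{\Re\Phi(\lambda)+\eta t/2+|\Im\lambda|}.$$
By (7) and the Paley–Wiener theorem, $\hat k$ is the transform of a continuous $k$ supported in $[-t-1,t+1]$, with $\|k\|_\infty\le Ce^{3t}$. Cauchy's estimates on circles of radius $\varrho$, together with (7), give the derivative bounds. ∎

### A.3 One function with two approximate representations

**Lemma 3.** Fix $\eta\in(0,1)$. Let $d,t>0$, $\theta\in\{0,1\}$ and $\kappa=(1-\eta)\pi/(2d)$. There are real integrable functions $g_0,g_1$ on $(1,\infty)$ with the following properties. Put
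$$f_0(x)=\int_1^\infty\lambda e^{-\lambda(d+x)}g_0(\lambda)\,d\lambda\quad(x>-d),\qquad f_1(x)=\int_1^\infty\lambda e^{-\lambda(d-x)}g_1(\lambda)\,d\lambda\quad(x<d),$$
$$q_0=f_11_{(-\infty,-d)}+f_01_{(-d,\infty)},\qquad q_1=f_11_{(-\infty,d)}+f_01_{(d,\infty)}.$$
Then, with $C,c$ depending only on $\eta$:

(a) $\|g_0\|_1\le Ce^{(1+\theta)t}$ and $\|g_1\|_1\le Ce^{(1-\theta)t}$.

(b) $\|q_0-q_1\|_1+|1-\int q_1|\le\epsilon$, where $\epsilon=C\exp(2t-ce^{\kappa t})$.

(c) If $t\ge1$, then $\int_d^\infty|f_0|$ is bounded by a constant depending only on $\eta$ and $d$.

*Proof.* **Step 1: an exact identity on the imaginary axis.** Let $W(\lambda)=e^{-\Phi(\lambda)}/\sqrt{1-\lambda^2}$. For $\lambda>1$, put
$$v_0(\lambda)=\pi^{-1}\Im W(\lambda+\iota0),\qquad v_1(\lambda)=-\pi^{-1}\Im W(-\lambda+\iota0).$$
By (7), $\int_1^\infty|v_0|\,d\lambda/\lambda\le e^{(1+\theta)t}/2$ and $\int_1^\infty|v_1|\,d\lambda/\lambda\le e^{(1-\theta)t}/2$. Hence
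$$D(y)=1-\int_1^\infty\bigl(v_0(\lambda)e^{-\iota\lambda y}+v_1(\lambda)e^{\iota\lambda y}\bigr)\frac{d\lambda}\lambda$$
satisfies $|D|\le2e^{2t}$. If $|y|\le t$, then $W(\lambda)e^{-\iota\lambda y}/\lambda=O(|\lambda|^{-2})$ at infinity, and its residue at $0$ is $1$. Integrating it around the two slits shows that $D=0$ on $[-t,t]$.

**Step 2: transfer to the gap.** Let $J$ be the probability density proportional to $\exp(-\cosh\kappa y)$. It extends to an entire function. For $|x|\le d$ we have $\cos\kappa x\ge\sin(\eta\pi/2)$, so
$$|J(y+\iota x)|+\kappa^{-1}|J'(y+\iota x)|\le C\kappa\exp(-c\cosh\kappa y).\tag{8}$$
Shifting the contour gives $\int J(y+\iota x)e^{-\iota\lambda y}dy=e^{-\lambda x}\hat J(\lambda)$. In particular, the real even function $\hat J$ satisfies $|\hat J(\lambda)|\le Ce^{-d|\lambda|}$.

Set $g_j(\lambda)=e^{\lambda d}\hat J(\lambda)v_j(\lambda)/\lambda$. Then (a) holds. For $|x|\le d$,
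$$A(x):=\int J(y+\iota x)D(y)\,dy=1-\int_1^\infty\bigl(e^{-\lambda(d+x)}g_0+e^{-\lambda(d-x)}g_1\bigr)d\lambda .$$
Thus $A(d)=1-\int q_1$, and $A'=f_0-f_1$ in the gap. Outside the gap, $q_0=q_1$. Only $|y|>t$ contributes to $A$, so (8) and $2d\kappa\le\pi$ give (b).

**Step 3: the mass beyond the gap.** For $x>0$,
$$f_0(x)=\int J(y)Q_y(x)\,dy,\qquad Q_y(x)=\int_1^\infty e^{-\lambda(x+\iota y)}v_0(\lambda)\,d\lambda .$$
Since $J$ decays doubly exponentially, it suffices to show that $\int_0^\infty|Q_y|\le Ce^{16|y|}$. For $|y|>t/8$, this follows from $\int_0^\infty|Q_y|\le e^{2t}$.

Let $|y|\le t/8$. Opening the contour around $[1,\infty)$ onto the imaginary axis gives
$$Q_y(x)=\frac1{2\pi}\int g(s)e^{-\iota s(x-\gamma)}ds,\qquad g(s)=W(\iota s)e^{sy-\iota\gamma s}.$$
Here $W(\iota s)=(1+s^2)^{-1/2}\exp\{-t(\sqrt{1+s^2}-1)+\iota\gamma\operatorname{arsinh}s\}$. Since $\sqrt{1+s^2}-1\ge0.4\min(s^2,|s|)$,
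$$|g(s)|\le e^{|y|-t\min(s^2,|s|)/4},\qquad|g'(s)|\le(2t|s|+|y|+1)|g(s)|.$$
For $t\ge1$, it follows that $\|g\|_2\le Ce^{|y|}t^{-1/4}$ and $\|g'\|_2\le Ce^{2|y|}t^{1/4}$. The Carlson–Beurling inequality bounds the $L^1$ norm of the Fourier transform of $g$ by $C(\|g\|_2\|g'\|_2)^{1/2}\le Ce^{2|y|}$. ∎

### A.4 Reduction to two priors

Call a pair $(\mu,F)$ "true" if $\mu\in\Theta_0$, and "false" if $\operatorname{dist}(\mu,\Theta_0)\ge u$. A measure on such pairs induces a mixture of the $F_\mu$. The next lemma is Le Cam's two-prior argument.

**Lemma 4.** Let $\delta=\delta_m>0$ satisfy $m\delta^2\to\infty$.

(i) Suppose that two priors on pairs give false pairs probabilities $p$ and $p'\ge p+\delta$, and induce mixtures at total variation distance $o(1/m)$. Draw $m$ pairs independently. For any estimator, under one of the priors, the event
$$|\hat\pi-\pi_{1,m}|\ge\delta/4,\qquad p-\delta/4\le\pi_{1,m}\le p'+\delta/4$$
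has probability at least $1/2-o(1)$.

(ii) Let $\nu_0$ and $\nu_1$ be signed measures of total mass $1$ on true and false pairs, respectively. Suppose that their mixtures are at distance $o(1/m)$ and that $\delta\le1/(\|\nu_0\|+\|\nu_1\|)$. Then priors as in (i) exist, with $p=\delta\|\nu_1^+\|$ and $p'=p+\delta$.

*Proof.* (i) The two laws of $(z_1,\dots,z_m)$ are at distance $o(1)$. So the test $\hat\pi>p+\delta/2$ errs with probability at least $1/2-o(1)$ under one of them. By Chebyshev's inequality, $\pi_{1,m}$ is within $\delta/4$ of its prior mean with probability $1-o(1)$. These two events imply the stated one.

(ii) The measures $\delta(\nu_0^++\nu_1^-)$ and $\delta(\nu_0^-+\nu_1^+)$ differ by $\delta(\nu_0-\nu_1)$. Both have mass $\delta(\|\nu_0\|+\|\nu_1\|)/2\le1/2$. Add to each the mass $\delta\le1/2$ at a fixed false pair, and put the remaining mass at a fixed true pair. ∎

We also use the following observation. An integrable function $f$ is approximated in $L^1$, as closely as desired and with the same integral, by the mixture with signed location measure $f(\mu)d\mu$ and any given noise at a small enough scale. We call this "filling in $f$".

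## Appendix B. Proofs related to Constructions I and II

### B.1 Upper bound in Theorem 1

Let $I(x)=\int k(y)S^\pm(x\pm\iota y)\,dy$. The Cauchy–Riemann equations and integration by parts give
$$|I^{(j)}(x)|\le\|\omega^{(j)}\|_1\,t^{-j}\,T(x)(1+t/x)^r.$$
Expand $I$ about $x+t$ to degree $l=N+r$. For every $x>0$,
$$|I(x)|\le\sum_{j\le l}t^j|I^{(j)}(x+t)|+t^{l+1}\int_0^1s^l|I^{(l+1)}(x+ts)|\,ds\le C\int_0^1s^NT(ts)\,ds.\tag{9}$$
This bounds (3). In Lemma 1 we have $\|k\|_1=1$, $e^{\pi t/(2h)}=\sqrt{\ln m}$ and $0.3/8>1/30$, so (5) follows. If $t_m\to\infty$, the right side of (5) tends to $0$ by dominated convergence. ∎

### B.2 Upper bounds in Theorem 2

Rescale so that $\sigma=1$. Fix a small $\eta>0$ and use the kernel of Lemma 2 with
$$h=(1-\eta)d,\qquad t+1=(1-\eta)^2\beta_*\ln\ln m .$$
Then $e^{\pi(t+1)/(2h)}=(\ln m)^{1-\eta}$, and $\|k\|_1$ is at most a power of $\ln m$. The last term in Lemma 1 is therefore smaller than every negative power of $\ln m$.

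For $x\ge d$, the function $e^wS^\pm(x+w)(1+w)^{-r-1}$ is bounded by $C/|1+w|$ on $\Re w\ge0$. By the Paley–Wiener theorem for $H^2$,
$$\frac{S^\pm(x+\iota y)}{(1+\iota y)^{r+1}}=\int_1^\infty e^{-\iota\lambda y}s_\pm(\lambda)\,d\lambda$$
in the $L^2$ sense, with $\|s_\pm\|_2\le C$. Consequently,
$$\int k(y)S^\pm(x\pm\iota y)\,dy=\int_1^\infty s_\pm(\lambda)\,(1-\partial_\lambda)^{r+1}\bigl[\hat k(\pm\lambda)\bigr]\,d\lambda .$$
By Lemma 2 and the Cauchy–Schwarz inequality, its modulus is at most $Ce^{-(1\pm\theta-\eta)t}$. Now (3) and Lemma 1 give, for large $m$,
$$\mathbb E|\hat\varphi_m-\pi_{1,m}|\le Ce^{-(1+\theta-\eta)t}+C\pi_{1,m}e^{-(1-\theta-\eta)t}.$$

For part 1, take $\theta=0$ and let $\eta$ be arbitrarily small. For part 2, take $\theta=1-2\eta$. The relative risk on $\mathcal U_m$ is then at most $C(\ln m)^\beta e^{-(2-3\eta)t}+Ce^{-\eta t}$. This tends to $0$ if $\beta<2\beta_*$ and $\eta$ is small. ∎

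### B.3 Lower bounds in Theorems 1 and 2

Let $u=u_m$ be bounded. Rescale by $\sigma$ and center the gap at $b$, so that it becomes $(-d,d)$ with $d=u/(2\sigma)$. The null set then contains $[-d-L,-d]$ for a fixed $L>0$. Apply Lemma 3 with
$$t=\frac{1+\eta}{1-\eta}\cdot\frac{u\ln\ln m}{\pi\sigma}.\tag{10}$$
Then $e^{\kappa t}=(\ln m)^{1+\eta}$, and so $e^{2t}\epsilon=o(1/m)$.

We represent $q_0$ by true Laplace pairs. Let $\mathsf L_{\mu,\lambda}(x)=(\lambda/2)e^{-\lambda|x-\mu|}$ for $\lambda\ge1$. The combination
$$2(1-e^{-2\lambda L})^{-1}\bigl(\mathsf L_{-d,\lambda}-e^{-\lambda L}\mathsf L_{-d-L,\lambda}\bigr)$$
vanishes to the left of $[-d-L,-d]$ and equals $\lambda e^{-\lambda(d+x)}$ to its right. Integrate it against $g_0(\lambda)$. Add the integral of its mirror image about the midpoint of the interval against $e^{-\lambda(2d+L)}g_1(\lambda)$. The result equals $q_0$ outside the interval, and we fill in the difference inside. This gives a signed measure $\nu_0$ on true pairs with
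$$\|\nu_0\|\le C(\|g_0\|_1+\|g_1\|_1)\le Ce^{(1+\theta)t}.$$

Similarly, $\int2\mathsf L_{d,\lambda}\,g_1(\lambda)\,d\lambda$ equals $q_1$ on $(-\infty,d)$. Fill in the difference on $(d,\infty)$. This gives $\nu_1$ on false pairs with
$$\|\nu_1\|\le3\|g_1\|_1+\int_d^\infty|f_0|.$$
The right side is at most $Ce^t$ when $\theta=0$. By Lemma 3(c), it is at most $C$ when $\theta=1$, $u$ is fixed and $m$ is large.

Make the filling errors at most $\epsilon$, and divide each $\nu_j$ by its mass $1+O(\epsilon)$. By Lemma 3(b), the two mixtures are at distance $O(e^{2t}\epsilon)=o(1/m)$. Lemma 4 thus applies with $\delta=ce^{-(1+\theta)t}$.

With $\theta=0$, we obtain $\mathcal R_m(u,\mathcal L_\sigma)\ge ce^{-t}$ for large $m$. Since $\eta$ is arbitrary, Theorem 2(1) follows. If $u_m\ln\ln m$ is bounded along a subsequence, then so is $t$. This gives the necessity in Theorem 1.

With $\theta=1$, the event in Lemma 4 has $3\delta/4\le\pi_{1,m}\le C\delta$, so its relative error is at least $1/(4C)$. If $\beta>2\beta_*$ and $\eta$ is small, then $3\delta/4\ge(\ln m)^{-\beta}$ for large $m$. This completes Theorem 2(2). ∎

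### B.4 Proof of Theorem 3

The upper bounds follow from B.1 and B.2. For part 2, use (5) with $N\ge\nu$ and the inequality $1+ts\ge s(1+t)$.

For the lower bounds, suppose that $T(x)\ge\tau e^{-x/\sigma}$ for all $x$, where $\tau\in(0,1]$ and $\sigma$ may depend on $m$. Let $t$ be as in (10). We show that, for large $m$,
$$\mathcal R_m^=\ge c\tau e^{-t}\tag{11}$$
whenever $\tau e^{-t}$ exceeds a negative power of $\ln m$. Part 1 follows with $\tau=\min(1,M)$. Part 2 follows with $\sigma=1+u_m\ln\ln m$ and $\tau=c\sigma^{-\nu}$, since $t$ is then bounded.

**Step 1: a common part outside the gap.** Rescale and center as in B.3, and take $\theta=0$ in Lemma 3. For non-negative $R_0,R_1$ on $(1,\infty)$, let $X[R_0,R_1]$ be the measure with density $\int\lambda e^{-\lambda|x|}R_0(\lambda)\,d\lambda$ for $x>0$, and with $R_1$ in place of $R_0$ for $x<0$. Put
$$\delta=\frac{\tau}{1000(\|g_0\|_1+\|g_1\|_1)}\ge c\tau e^{-t},\qquad\bar X=X[\delta|g_0|,\delta|g_1|].$$
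The mass of $\bar X$ is $\tau/1000$. Let $\Pi$ restrict measures to $|x|\ge d$, and define
$$P=\sum_{j\ge0}P_j,\qquad P_0=(\mathsf D_{-d}+\mathsf D_d)/2,\qquad P_{j+1}=500\,\Pi(\bar X*P_j).$$
Then $1\le\|P\|\le2$ and $\Pi(\bar X*P)\le P/500$.

**Step 2: a convolution with prescribed density in the gap.** Fix $0\le R_j\le\delta|g_j|$. For $\phi\in L^\infty(P)$ with $1/2\le\phi\le2$, set $G=\phi P$ and
$$G_0(\lambda)=\int_{\mu\le-d}e^{\lambda(\mu+d)}dG(\mu),\qquad G_1(\lambda)=\int_{\mu\ge d}e^{\lambda(d-\mu)}dG(\mu).$$
The atoms of $P$ give $G_j\ge1/4$. Hence $X_\phi=X[R_0/G_0,R_1/G_1]$ satisfies
$$X_\phi\le4\bar X,\qquad|X_\phi-X_{\phi'}|\le32\|\phi-\phi'\|_\infty\bar X.$$
The law $F=(1-\|X_\phi\|)\mathsf D_0+X_\phi$ has $|S^\pm(w)|\le\tau e^{-\Re w}$, so it lies in the rescaled class. In the gap, $G*F$ has density
$$\int_1^\infty\lambda\bigl(e^{-\lambda(d+x)}R_0+e^{-\lambda(d-x)}R_1\bigr)d\lambda .$$
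Outside the gap, $G*F=P$ holds exactly when
$$\phi=1+\|X_\phi\|\,\phi-\frac{d\,\Pi(X_\phi*\phi P)}{dP}.$$
By the preceding bounds, the right side is within $0.024$ of $1$, and its Lipschitz constant in $L^\infty(P)$ is at most $0.204$. So it has a fixed point, which we now use. Computing the mass of $G*F$ on $[d,\infty)$ gives
$$G[d,\infty)=P[d,\infty)+\int_1^\infty(R_1-e^{-2\lambda d}R_0)\,d\lambda.\tag{12}$$

**Step 3: two hypotheses.** Let $(G,F)$ correspond to $(R_0,R_1)=\delta(g_0^+,g_1^-)$, and $(G',F')$ to $\delta(g_0^-,g_1^+)$. Then $G*F-G'*F'$ has density $\delta(q_0-q_1)$. By (12),
$$G'[d,\infty)-G[d,\infty)=\delta\int q_1.$$
The masses of $G$ and $G'$ lie in $[1/2,4]$ and differ by at most $\delta\epsilon$, where $\epsilon=o(1/m)$. After normalization, the mixtures are at distance $o(1/m)$, and the probabilities of a false pair differ by at least $\delta/5$. Each prior uses a single noise law. Lemma 4(i) gives (11). ∎

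### B.5 Proof of Theorem 4

**Part 1.** By Fourier inversion, the density of $\ln|\varepsilon|$ extends to the strip $|\Im v|<\pi/2$, with modulus at most $C(\pi/2-|\Im v|)^{-r-1}$. Integrate it vertically from the real axis and substitute $w=e^v$. This extends the tail $S=S^\pm$ to $\Re w>0$, with
$$|S(w)|\le C(|w|/\Re w)^{r+1}.$$
By Vitali's theorem, $S(Rw)\to0$ locally uniformly as $R\to\infty$. Therefore
$$T(x)=\sup_{\Re w>x}|S(w)|(\Re w/|w|)^{r+2}$$
is bounded and decreases to $0$.

The law of $\sigma_i\varepsilon$ lies in $\mathcal A(T(\cdot/\sigma_i),r+2)$. The bias bounds in Lemma 1 and (9) hold for each $i$ separately, with constants free of $\sigma_i$. By (6), for every $\bar\sigma>0$ the risk is at most
$$C\int_0^1T(t_ms/\bar\sigma)\,ds+\frac{C\rho}{\ln(1+\bar\sigma)}+o(1).$$
Let $m\to\infty$ and then $\bar\sigma\to\infty$.

**Part 2.** We may assume that $b=0$ and $c_0<1$. Choose $\max(\vartheta,0)<\vartheta'<\pi/2$ and $0<\beta<1-2\vartheta'/\pi$. We use two facts about the Mittag-Leffler function $\mathsf E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+\beta j)$. It is positive on the negative axis (Pollard, 1948). It is $O(1/|z|)$ on $\pi\beta\le|\arg z|\le\pi$ (Podlubny, 1999, Theorem 1.6).

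A multiple $q(w)$ of $\mathsf E_\beta(-w^2)$ is thus an even entire function that is a probability density on $\mathbb R$. For $x_0\in\{0,u\}$, it satisfies $|q(w-x_0)|\le C(1+|w|)^{-2}$ on $|\arg w|\le\vartheta'$. Rotating the ray of integration by $\pm\vartheta'$ gives
$$\Bigl|\int_0^\infty x^sq(x-x_0)\,dx\Bigr|\le Ce^{-\vartheta'|\Im s|}\qquad(|\Re s|\le c_0).$$

Twice this integral, divided by $\chi(s)$, is holomorphic inside the strip and decays exponentially there. By Fourier inversion and a contour shift, it equals $\int\sigma^s\,\Lambda_{x_0}(d\sigma)$ for a real signed measure $\Lambda_{x_0}$ whose density in $\ln\sigma$ decays exponentially. By uniqueness of Mellin transforms, mixing the laws of $\sigma\varepsilon$ with respect to $\Lambda_{x_0}$ gives the density $q(|x|-x_0)$.

Let $\nu_0$ have location $0$ and scale measure $\Lambda_0$. Its mixture is $q$. Location $u$ with scale measure $\Lambda_u$ gives $q(|x-u|-u)$, which equals $q(x)$ for $x<u$. Fill in the difference on $(u,\infty)$ with error $o(1/m)$ to obtain $\nu_1$.

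Both measures have mass $1$ and bounded total variation. So Lemma 4 applies with a constant $\delta>0$. Choose $\delta$, and the scales of the added pairs, so small that $\ln(1+\sigma)$ has mean at most $\rho/2$ under both priors. Its variance is bounded, so (6) holds with probability $1-o(1)$. The minimax risk is therefore at least $\delta/8-o(1)$. ∎

## Appendix C. Proof related to the extension

We prove Theorem 5. A bounded null is handled by subtracting the quantities for the one-sided nulls $(-\infty,b]$ and $(-\infty,a-u]$. So we take a one-sided null with gap $(-d,d)$.

For a configuration of any size, write $p=\pi_{1,m}$ and
$$U_m(x)=m^{-1}|\{i:z_i\le x,\ \mu_i\notin\Theta_0\}|.$$
Let $H,V,U$ be the expectations of $H_m,V_m,U_m$. Then $H=p+V-U$. Put $\|H\|_*=\int|H(x)|e^{-|x|}dx$.

**Claim.** If two sequences of configurations satisfy $\|H_l-H_l'\|_*\to0$, then
$$|p_l-p_l'|+\sup_{x\ge0}|V_l-V_l'|+\sup_{x\le0}|U_l-U_l'|\to0 .$$
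Here and below, primes label the second sequence.

**Step 1: limits.** It suffices to prove the claim along a subsequence of any given subsequence. Mark by $\circ$ the functions computed without the Gaussian component. By the theorems of Helly and Montel, we may assume that $p_l\to p$ and $\varsigma_l\to\varsigma$, and that $V_l^\circ\to V^\circ$ and $U_l^\circ\to U^\circ$ pointwise. We assume the same for the second sequence.

By (2), $V^\circ$ extends from $(-d,\infty)$ holomorphically to $\Re w>-d$. It is $O(1+|w|^r)$ on $\Re w\ge0$ and tends to $0$ along the positive axis. The mirror statements hold for $U^\circ$. With $H^\circ=p+V^\circ-U^\circ$, the hypothesis gives
$$H^\circ*\mathcal N(0,\varsigma^2)=H'^\circ*\mathcal N(0,\varsigma'^2)\quad\text{a.e.}$$

**Step 2: the Gaussian component.** Suppose that $v=\varsigma'^2-\varsigma^2\ge0$. Gaussian convolution is injective on bounded functions, so $H^\circ=H'^\circ*\mathcal N(0,v)$ a.e.

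If $v>0$, the right side is entire and agrees with the extension of $H^\circ$ on $|\Re w|<d$. Its value at $\iota y$ is
$$(2\pi v)^{-1/2}e^{y^2/(2v)}\int e^{\iota xy/v}g(x)\,dx,\qquad g(x)=H'^\circ(x)e^{-x^2/(2v)}.$$
This value is $O(1+|y|^r)$. Hence $|g(x)|\le Ce^{-x^2/(2v)}$ and $|\hat g(\xi)|\le C(1+|\xi|)^re^{-v\xi^2/2}$. By the theorem of Hardy (1933), these bounds force $g$ to be a polynomial times $e^{-x^2/(2v)}$. Since $H'^\circ$ is bounded, it is a.e. constant.

Thus $H^\circ=H'^\circ$ a.e. in all cases, and this function is constant if $\varsigma\ne\varsigma'$.

**Step 3: separating true from false nulls.** We now have
$$p-p'+V^\circ-V'^\circ=U^\circ-U'^\circ\quad\text{a.e.}$$
The two sides continue from the gap to overlapping half-planes. Together they define an entire function of polynomial growth, hence a polynomial. It tends to $0$ at $-\infty$, so it is zero. Letting $x\to+\infty$ gives $p=p'$. Then $V^\circ=V'^\circ$ on $(-d,\infty)$ and $U^\circ=U'^\circ$ on $(-\infty,d)$. By the displayed identity, both equalities hold a.e. on $\mathbb R$.

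If $H^\circ$ is constant, the same argument applied to $p-H^\circ+V^\circ=U^\circ$ gives $V^\circ=U^\circ=0$ a.e. So, whether or not $\varsigma=\varsigma'$, the functions $V_l$ and $V_l'$ have the same continuous limit on $[0,\infty)$. They are monotone, and they are bounded by $T(x/2)+\Pr(\bar\varsigma Z_1>x/2)$. The convergence is therefore uniform. The same holds for $U_l$ and $U_l'$ on $(-\infty,0]$. This proves the claim.

**The estimators.** Take a countable list of configurations whose functions $H$ are $\|\cdot\|_*$-dense among all such functions. Select the first one whose distance to $H_m$ is within $1/m$ of the infimum. Denote its quantities by $\tilde p,\tilde V,\tilde U,\tilde H$. Since $\mathbb E\|H_m-H\|_*\le m^{-1/2}$, we have $\mathbb E\|\tilde H-H\|_*\le3m^{-1/2}$.

Set $\hat\pi=\tilde p$. Set $\hat V=\tilde V$ on $[0,\infty)$ and $\hat V=H_m-\tilde p+\tilde U$ on $(-\infty,0)$. The functions $V_m$ and $U_m$ are monotone, and their values and one-sided limits have variance at most $1/m$. The Glivenko–Cantelli argument therefore gives
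$$\mathbb E\|V_m-V\|_\infty+\mathbb E\|U_m-U\|_\infty\to0$$
uniformly over configurations. Since $V_m=H_m-p+U_m$, the claim yields the first assertion of Theorem 5.

By Markov's inequality, $\|\hat V-V_m\|_\infty\le\Delta_m$ with probability at least $1-\Delta_m$. On this event,
$$V_m(x)\le\hat V(x)+\Delta_m\le V_m(x)+2\Delta_m\qquad\text{for all }x.$$
The false discovery proportion of a non-empty set $\{i:z_i>x\}$ is $V_m(x)/H_m(x)$. The first inequality thus gives the error control, and the second gives the inclusion. ∎
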